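\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}{\Lambda_{\mathrm{per}}}
\newcommand{\eps}{\varepsilon}
\newenvironment{myproof}{\noindent {\em Proof}.\ }{\hspace*{\fill}\rule{1ex}{1.4ex}\medskip}
\newcommand{\bpr}{\begin{myproof}}
\newcommand{\epr}{\end{myproof}}

\title{\LARGE \bf
Robust entrainment to bounded periodic inputs (on a compact trapping region) is equivalent to Finsler contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction is the standard sufficient condition for entrainment to periodic inputs. We show that it is also necessary, once entrainment is required to survive small errors in the model. Consider a smooth system on a compact connected trapping region, with inputs in a compact convex set with more than one point. All sufficiently nearby systems, in any given $C^r$ topology with $1\le r\le\infty$, entrain to every periodic input if and only if one Finsler metric is contracted under all constant inputs. No controllability is assumed, and Riemannian metrics would not suffice. For additive inputs the equivalence holds even if only the drift is perturbed: in $C^1$ for every drift, and in $C^\infty$ for a scalar input and an open dense set of drifts.
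\end{abstract}

\section{INTRODUCTION}

A system entrains if each periodic input drives all of its solutions to one periodic solution of the same period. Contractive systems have this property \cite{LS,RBS}. Further sufficient conditions are known, including contraction after small transients \cite{MST} and, for small inputs, the recent criteria of \cite{KK}. Stability under constant inputs is not enough \cite{So}. Duvall and Sontag \cite{DS} exhibited a globally exponentially stable (GES) system which does not entrain, and singled out the missing ingredient: one metric that is contracted under all constant inputs simultaneously. They proved that this condition is sufficient, which leaves the question of whether it is necessary. Taken literally it is not, since $\dot x=-x^3+u$ entrains without being contractive. But this example is fragile, because $\dot x=\eps x-x^3+u$ is bistable for $u=0$ and any $\eps>0$.

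We prove that every such example is fragile. For smooth systems on a compact trapping region, with inputs in a compact convex set, \emph{robust entrainment is equivalent to contraction}, in each $C^r$ topology with $1\le r\le\infty$ (Theorem~\ref{thm:general}). The metric has to be allowed to be Finsler, as an example will show. For the additive systems $\dot x=f(x)+u$ of \cite{DS}, robustness to $C^1$ perturbations of $f$ alone forces contraction, even if the input acts in a single direction (Theorem~\ref{thm:additive}). For a scalar input and generic $f$, an explicit two-parameter family of perturbations is enough (Theorem~\ref{thm:scalar}). It also follows that, generically, the best contraction rate is given by the supremum of the Floquet exponents of the periodic responses.

The converse contraction theorems known to us, such as \cite{AJP}, start from an exponential estimate on solutions. Here only convergence is assumed, and only under periodic inputs. The closest results are linear: the Berger--Wang formula \cite{BW}, and Dai's theorem \cite{Dai} that robust periodic stability of a linear equation implies uniform exponential stability. Dai assumes that nearly closed orbits of the driving flow can be closed, and perturbs the linear equation while that flow stays fixed. Periodic approximation of Lyapunov exponents in nonlinear control \cite{CK,DK} relies on accessibility inside a control set. Neither approach applies here, since any change of the Jacobian comes with a change of the trajectories, which the input may be unable to correct. For diffeomorphisms, similar difficulties arise in Ma\~n\'e's $C^1$ stability theorem \cite{Ma}.

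Our remedy is to build the missing actuators into the perturbation. We add to the system a small term which a suitable dither in the input either averages out or turns into a push in any desired direction, for the state and for a tangent vector at once. Modifying a nonlinearity by dither is a classical idea \cite{ZS}. Here it serves to close trajectories while increasing their growth rate.

\section{Background and notation}

Throughout, smooth means $C^\infty$ and $|\cdot|$ is the Euclidean norm. A \emph{system} $(f,U)$ is an equation
\[
\dot x=f(x,u),
\]
where $f:\R^n\times\R^m\to\R^n$ is smooth and $U\subset\R^m$ is compact and convex, with more than one point. Inputs are measurable functions with values in $U$, and $\phi^u_t(x)$ is the solution starting at $x$. We write $D$ for the derivative with respect to the state.

\begin{definition}
Let $\rho:\R^n\to\R$ be smooth, with $X=\{\rho\le0\}$ nonempty, compact and connected. We call $X$ a \emph{trapping region} if $\nabla\rho(x)\cdot f(x,c)<0$ whenever $\rho(x)=0$ and $c\in U$.
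\end{definition}

We fix $X$ and $U$, and let $\F$ be the set of $f$ for which $X$ is a trapping region. The $C^r$ topology is that of uniform convergence on compact sets of the derivatives of order at most $r$. The set $\F$ is open in each of these topologies.

\begin{definition}
We say that $f\in\F$ \emph{entrains} if, for every $T>0$ and every $T$-periodic input, there is a $T$-periodic solution $x^*$ in $X$ such that $|x(t)-x^*(t)|\to0$ for all solutions starting in $X$. It entrains \emph{$C^r$-robustly} if all systems in some $C^r$ neighborhood of $f$ entrain.
\end{definition}

The \emph{lift} of a vector field $h$ is $\hat h(x,v)=(h(x),Dh(x)v)$. Thus the lifted system $\dot z=\hat f(z,u)$, with $z=(x,v)$, consists of the system and its variational equation. As in \cite{FS}, we measure tangent vectors by a \emph{Finsler metric}, by which we mean a function $V(x,v)$ on $X\times\R^n$ which is a norm in $v$ and is smooth for $v\ne0$.

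\begin{definition}
We say that $f\in\F$ is \emph{contractive} if there are a Finsler metric $V$ and a number $\lambda<0$ with
\begin{equation}\label{eq:V}
\frac{\partial V}{\partial x}f(x,c)+\frac{\partial V}{\partial v}Df(x,c)v\le\lambda V
\end{equation}
for all $x\in X$, $v\neq0$ and $c\in U$.
\end{definition}

For $V^2=v^TM(x)v$, this is the condition of \cite{DS}, imposed on $X$.

We will compare two growth rates. The first is
\[
\Lambda(f)=\lim_{t\to\infty}\frac1t\log\sup_{x\in X,\,u}\|D\phi^u_t(x)\|.
\]
By subadditivity, the limit exists and equals the infimum over $t>0$. The second, $\Lp(f)$, is the supremum of $T^{-1}\log|\mu|$ over all $T>0$, all smooth $T$-periodic inputs $u$, all $x\in X$ with $\phi^u_T(x)=x$, and all eigenvalues $\mu$ of $D\phi_T^u(x)$. Clearly $\Lp\le\Lambda$.

\section{Contraction metrics and entrainment}

\subsection{Contractive systems entrain robustly}

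The two lemmas of this subsection use standard arguments. The first adapts the norm construction of Rota and Strang \cite{RS}.

\begin{lem}\label{lem:metric}
The number $\Lambda(f)$ is the infimum of those $\lambda\in\R$ for which \eqref{eq:V} holds with some Finsler metric. Hence $\Lambda$ is upper semicontinuous in $C^1$, and $f$ is contractive if and only if $\Lambda(f)<0$. In that case $f$ entrains $C^1$-robustly, and there are $C,\beta>0$ with
\begin{equation}\label{eq:inc}
|\phi^u_t(x)-\phi^u_t(y)|\le Ce^{-\beta t}|x-y|
\end{equation}
for all $x,y\in X$, all $t\ge0$ and all inputs $u$.
\end{lem}

\bpr
Integrating \eqref{eq:V} along lifted solutions gives $\Lambda\le\lambda$. Conversely, let $\lambda>\Lambda$. The set $X$ has a compact forward invariant neighborhood from which all solutions enter $X$ in bounded time. On it define
\[
V_0(x,v)=\sup_{t\ge0,\,u}e^{-\lambda t}|D\phi_t^u(x)v|.
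\]
This is a norm in $v$. It is locally Lipschitz, because the supremum can be restricted to a bounded range of $t$. Concatenating inputs shows that $e^{-\lambda t}V_0$ is nonincreasing along lifted solutions. Thus, for small $t>0$,
\[
V_0(z+t\hat f(z,c))\le(1+\lambda t)V_0(z)+O(t^2).
\]
Let $V(x,v)$ be the average of $V_0(x+y,Av)$ against a smooth probability density in $(y,A)$ supported within distance $\delta$ of $(0,I)$. This is a Finsler metric. For $x\in X$ and $|v|=1$ it satisfies the same inequality with an extra error $O(\delta t)$. So \eqref{eq:V} holds with $\lambda+O(\delta)$, which proves the first claim.

By compactness and homogeneity, \eqref{eq:V} persists with a slightly larger $\lambda$ under $C^1$-small changes of $f$. This gives semicontinuity. If $\Lambda<0$, then \eqref{eq:inc} follows by joining $x$ to $y$ by a path in $X$ of length $O(|x-y|)$. For a $T$-periodic input, the nested compact sets $\phi^u_{kT}(X)$ then shrink to a fixed point of $\phi_T^u$. So $f$ entrains, and the same is true for nearby systems.
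\epr

\begin{lem}\label{lem:unstable}
If $\Lp(f)>0$, then $f$ does not entrain.
\end{lem}

\bpr
Some period map has a fixed point in $X$ with an eigenvalue outside the closed unit disc. Under entrainment this point would attract all of $X$. By the center-stable manifold theorem \cite[Thm.~III.7]{Sh}, the points whose forward orbits stay close to it lie in a $C^1$ submanifold of positive codimension. The period map is a local diffeomorphism, so the basin of the fixed point has measure zero. But $X$ has nonempty interior.
\epr

\subsection{Example of a robustly entraining system with no Riemannian contraction metric}

Stable switched linear systems need not have a common quadratic Lyapunov function \cite{DM}. We combine this phenomenon with the observation in \cite{DS} that large additive inputs leave a metric no room to vary. Consider the four matrices
\[
\begin{pmatrix}-1&\pm1\\0&0\end{pmatrix},\qquad
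\begin{pmatrix}0&0\\\pm1&-1\end{pmatrix}.
\]
Let $A(x)$, $x\in\R$, be smooth with values in their convex hull, and equal to each of them somewhere in $[-1,1]$. For $R\geq2$ take
\[
\dot x=-x+u,\quad \dot y=(A(x)-I/R)\,y,\quad |u|\le R.
\]
For $k$ even, Young's inequality shows that $Y=y_1^k+y_2^k$ satisfies $\dot Y\le(1-k/R)Y$. The derivative of $(x/2R)^k$ is negative for $|x|>R$ and is at most $k2^{1-k}$ otherwise. So $X=\{(x/2R)^k+Y\le1\}$ is a trapping region for large $k$. The variational equation is block triangular, with a bounded off-diagonal block, and its diagonal blocks contract the maximum norm at rates $1$ and $1/R$. Hence $\Lambda<0$, and the system entrains robustly.

Suppose that a Riemannian metric satisfied \eqref{eq:V} with $\lambda\le0$, for arbitrarily large $R$. Let $P(x)$ be its $y$-block on the line $y=0$, normalized by $\|P(0)\|=1$. Then
\[
(c-x)P'+A^TP+PA\le 2P/R\qquad(|x|\le1,\ |c|\le R).
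\]
The choices $c=\pm R$ give $\|P'\|=O(\|P\|/R)$. So along a subsequence $P$ converges uniformly to a constant matrix $P_0\neq0$. The choice $c=x$ gives $E^TP_0+P_0E\le0$ for each of the four matrices $E$. If $Ew=0$, this semidefinite form vanishes at $w$, and therefore $E^TP_0w=0$. In terms of the entries of $P_0$, we get $p_{11}\pm p_{12}=0$ and $p_{22}\pm p_{12}=0$. Thus $P_0=0$, a contradiction.

\section{Robust entrainment forces contraction}

\subsection{Closing trajectories with a covering system}

An \emph{arc} of $(f,U)$ is a lifted solution $z=(x,v)$ on $[0,1]$ with $x(0)\in X$ and $|v(0)|=1$. The next definition says that a second system can reproduce the endpoints of every arc with room to spare. Both systems are assumed to have $X$ as a trapping region.

\begin{definition}
The system $(g,U')$ \emph{covers} $(f,U)$ if there is $a>0$ with the following property. For each arc $z$ of $(f,U)$ there are an invertible matrix $L$ with $\|L^{-1}\|\le1/a$, and $U'$-valued inputs $u_\alpha$ depending continuously in $L^1$ on $\alpha\in\R^{2n}$, $|\alpha|\le1$, whose lifted $g$-solutions $z_\alpha$ starting at $z(0)$ satisfy
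\begin{equation}\label{eq:cover}
\left|L^{-1}\big(z_\alpha(1)-z(1)\big)-\alpha\right|\le1/4.
\end{equation}
\end{definition}

\begin{lem}\label{lem:closing}
If $(g,U')$ covers $(f,U)$, then
\[
\Lp(g',U')>\Lambda(f,U)
\]
for all $g'$ in a $C^1$ neighborhood of $g$.
\end{lem}

\bpr
If $g'$ is close enough to $g$, then \eqref{eq:cover} holds for $g'$ and all arcs with $1/3$ in place of $1/4$. Each family $\{u_\alpha\}$ is compact in $L^1$, and $U'$ is convex. At the price of replacing $1/3$ by $1/2$, we may therefore take the $u_\alpha$ smooth, and equal to one fixed element of $U'$ near $t=0$ and $t=1$. For $|d|\le a/2$, the continuous map
\[
\alpha\mapsto\alpha-L^{-1}\big(z_\alpha(1)-z(1)-d\big)
\]
sends the unit ball into itself. By Brouwer's theorem, the lift of $g'$ can be steered in unit time from $z(0)$ to any point within $a/2$ of $z(1)$.

Write $\Lambda=\Lambda(f,U)$, and let $C$ bound $|v(1)|$ over all arcs. Choose $\kappa>0$ so that
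\[
|(x',e^\kappa\tau w')-(x,\tau w)|\le a/2
\]
whenever $0\le\tau\le C$ and the points $(x,w),(x',w')\in X\times S^{n-1}$ are within $\kappa$ of each other. Partition $X\times S^{n-1}$ into finitely many cells of diameter at most $\kappa$, say $P$ of them.

For each integer $k\geq1$ there is a lifted solution of $f$ with $|v(0)|=1$ and $|v(k)|\ge e^{k\Lambda-1}$. Put
\[
\omega_l=\Big(x(l),\frac{v(l)}{|v(l)|}\Big),\qquad r_l=\log\frac{|v(l+1)|}{|v(l)|}.
\]
Give the step from $l$ to $l+1$ the weight $r_l+\kappa-\Lambda$. These weights are bounded above, and their sum over $0\le l<k$ is at least $k\kappa-1$.

Starting with $i=0$, let $j\le k$ be the last index for which $\omega_j$ lies in the cell of $\omega_i$. Call $[i,j]$ a loop, and repeat with $i=j+1$ until $k$ is reached. Different loops start in different cells, so at most $P$ steps lie outside the loops. For large $k$, some loop $[i,j]$ therefore has positive total weight.

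We follow this loop with $g'$, after redefining $\omega_j$ to be $\omega_i$. By the choice of $\kappa$, for $i\le l<j$ we can steer $\omega_l$ to the point obtained from $\omega_{l+1}$ by multiplying its tangent vector by $e^{r_l+\kappa}$. Concatenating these inputs gives a smooth periodic input, with a periodic solution of period $j-i$. Since the variational equation is linear, the derivative of the period map has the eigenvalue
\[
\exp\sum_{i\le l<j}(r_l+\kappa)>e^{(j-i)\Lambda}.
\]
\epr

We will construct three covering systems. In these constructions the constants in $O(\cdot)$ never depend on the arc, on $t$, on $\alpha$, or on the small parameters that define the perturbation. Three simple facts will be used.

\emph{A margin for the input.} After a translation and an orthogonal change of coordinates, $0$ is in the relative interior of $U$ and the first coordinate vector $e_1$ is in the span of $U$. For fixed $\theta\in(0,1)$, we then have $\theta U+se_1\subset U$ for all small $|s|$.

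\emph{Variation of constants.} Given an arc $z$ with input $u$, let $\Psi(t)$ be the transition matrix, from time $t$ to time $1$, of the lifted system linearized along $z$. Suppose that $\dot\zeta=\hat f(\zeta,u)+R(t)$, that $\zeta(0)=z(0)$, and that $\Delta=\sup_t|\int_0^tR|$ is small. Gronwall's inequality gives $\zeta-z=O(\Delta)$, and hence
\begin{equation}\label{eq:voc}
\zeta(1)-z(1)=\int_0^1\Psi R\,dt+O(\Delta^2).
\end{equation}

\emph{Balancing.} Let $Y_1,\dots,Y_K$ be random vectors with mean zero and $|Y_i|\le M$. One can select a value of each so that all partial sums have norm at most $M\sqrt K$. The usual greedy choice does this: take each value to have nonpositive inner product with the sum of the preceding ones.

\subsection{The equivalence for general systems}

\begin{thm}\label{thm:general}
Let $f\in\F$ and $1\le r\le\infty$. Then $f$ entrains $C^r$-robustly if and only if it is contractive. Moreover, every $C^\infty$ neighborhood of any $f\in\F$ contains a nonempty open set on which $\Lp>\Lambda(f)$.
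\end{thm}

\bpr
By Lemmas~\ref{lem:metric} and~\ref{lem:unstable}, the first statement follows from the second. The system $f(x,u/\theta)$ with input set $\theta U$ has the same solutions as $(f,U)$, and $f(x,u/\theta)$ tends to $f$ in $C^\infty$ as $\theta\uparrow1$. Fix $\theta$ near $1$ and rename this function $f$. By Lemma~\ref{lem:closing}, it is enough to find, for each finite $r\geq 1$, functions $g$ arbitrarily $C^r$-close to $f$ such that $(g,U)$ covers $(f,\theta U)$.

\emph{The perturbation.} Let $\nu$ be a smooth probability density which is positive on $(-1,1)$ and zero elsewhere. For small $\delta>0$ define
\[
SF(x,c)=\int F(x,c+\delta se_1)\,\nu(s)\,ds.
\]
On compact sets, $(I-S)^if$ and each of its derivatives are $O(\delta^i)$. Put
\[
\eps=\delta^{2r+1},\qquad g_0=\sum_{i=0}^{2r+1}(I-S)^if.
\]
Then $Sg_0=f-(I-S)^{2r+2}f=f+O(\eps\delta)$. Let $h_1,\dots,h_{n^2+n}$ be a basis of the affine vector fields on $\R^n$, let $\psi_j(s)=\cos(js/\delta^2)$, and set
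\[
g(x,u)=g_0(x,u)+2\eps\sum_j\psi_j(u_1)h_j(x).
\]
We have $g-f=O(\delta)$ in $C^r$.

\emph{Its averages.} For $c\in\theta U$ and $\sum_j|\gamma_j|\le1/2$, let $\nu_{c,\gamma}$ be the probability density proportional to
\[
\nu(s)\Big(1+\sum_j\gamma_j\psi_j(c_1+\delta s)\Big).
\]
Repeated integration by parts shows that integrals of $\nu(s)$, and of $\nu(s)g_0(x,c+\delta se_1)$, against a sinusoid in $s$ of frequency at least $1/\delta$ are smaller than any power of $\delta$. The same holds for their $x$-derivatives. Also, $2\psi_j\psi_k$ is a sum of such sinusoids, plus $1$ if $j=k$. Therefore
\begin{multline}\label{eq:avg}
\int\hat g(z,c+\delta se_1)\,\nu_{c,\gamma}(s)\,ds\\
=\hat f(z,c)+\eps\sum_j\gamma_j\hat h_j(z)+O(\eps\delta).
\end{multline}

\emph{The inputs.} The vectors $\hat h_j(x,v)$ span $\R^{2n}$ when $v\neq0$, and all arcs lie in one compact subset of $\{v\ne0\}$. So there is $\kappa>0$, independent of $\delta$ and of the arc $z$, for which we can solve
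\[
\Psi(t)\sum_j\gamma_j(t,\alpha)\hat h_j(z(t))=\kappa\alpha
\]
with $\gamma$ continuous and $\sum_j|\gamma_j|\le1/2$. Let $u$ be the input of the arc, and insert $c=u(t)$ and $\gamma=\gamma(t,\alpha)$ in \eqref{eq:avg}. By \eqref{eq:voc}, the solution of this averaged equation starting at $z(0)$ ends at
\[
z(1)+\eps\kappa\alpha+O(\eps\delta).
\]

It remains to realize the average by an input. Let $q_{t,\alpha}:[0,1]\to[-1,1]$ be the inverse of the distribution function of $\nu_{u(t),\gamma(t,\alpha)}$, and put
\[
u_\alpha(t)=u(t)+\delta\,q_{t,\alpha}(Kt\bmod1)\,e_1.
\]
These inputs lie in $U$ for small $\delta$, and depend continuously on $\alpha$. As $K\to\infty$, the integrals over $[0,t]$ of $\hat g(\cdot,u_\alpha)$ converge to those of the averaged vector field, uniformly in $t$, in $\alpha$, and on compact sets of states. For a step function $u$ this follows from uniform continuity, and in general from approximating $u$ in $L^1$. The vector fields are uniformly Lipschitz on compact sets, so the solutions converge as well, uniformly in $\alpha$. For $\delta$ small and then $K$ large, \eqref{eq:cover} holds with $L=\eps\kappa I$.
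\epr

In particular, robust convergence under periodic inputs implies the exponential estimate \eqref{eq:inc} under all measurable inputs.

\subsection{For additive inputs it is enough to perturb the drift}

The perturbation above changes the way in which the input enters. Now consider
\begin{equation}\label{eq:add}
\dot x=f(x)+u,\qquad u(t)\in U\subset\R^n,
\end{equation}
and allow only the drift $f$ to change. The set $U$ may be as small as a segment.

\begin{thm}\label{thm:additive}
Suppose that $f$ is smooth and $X$ is a trapping region for \eqref{eq:add}. Then \eqref{eq:add} is contractive if and only if $\dot x=g(x)+u$ entrains for all smooth $g$ in a $C^1$ neighborhood of $f$.
\end{thm}

\bpr
One direction is Lemma~\ref{lem:metric}. For the other, suppose $\Lambda\ge0$. We normalize $U$ as above, absorbing the translation into $f$ and applying the orthogonal map to the state as well. The system with drift $\theta f$ and input set $\theta U$ is a time rescaling of \eqref{eq:add}, so its growth rate is $\theta\Lambda\ge0$. Fix $\theta<1$ near $1$ and rename $\theta f$ as $f$. By Lemmas~\ref{lem:unstable} and~\ref{lem:closing}, it is enough to cover this system by additive systems with input set $U$ and drift arbitrarily $C^1$-close to $f$.

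\emph{The perturbation.} For $1\le i,j\le n$ let $\ell_{ij}=2(ni+j)e_1+e_j$. The first components $k_{ij}$ of these vectors are distinct positive integers, and $\ell_{i1},\dots,\ell_{in}$ is a basis for each $i$. Define
\[
H(\xi)=\sum_{i,j}\sin(\ell_{ij}\cdot\xi)\,e_i,\qquad g(x)=f(x)+\frac\eta NH(Nx).
\]
Here $1/\kappa$ is a large integer and
\[
\eta=\kappa^2,\qquad K=\eta^{-4},\qquad N=K^3.
\]
Thus $g-f=O(\eta)$ in $C^1$.

Let $\hat H'$ be the derivative of $\hat H$ with respect to $\xi_1$. Evaluate at $(\xi+se_1,v)$ and average over $s\in[-\pi,\pi]$. Then $\hat H$ and $\hat H'$ have mean zero, while the mean $G(v)$ of $\hat H'(\hat H')^T$ is the matrix of the quadratic form
\[
(q,p)\mapsto\frac12\sum_{i,j}k_{ij}^2\big(q_i^2+p_i^2(\ell_{ij}\cdot v)^2\big).
\]
This form is positive definite for $v\ne0$.

\emph{The inputs.} Take an arc $(x,v)$ with input $u$. Let $\Phi(t)$ be the transition matrix of $\dot v=Df(x(t))v$ from time $t$ to time $1$, and let $\Xi=\mathrm{diag}(\Phi,\Phi)$. With $\hat H$ and $\hat H'$ evaluated at $(Nx(t)+se_1,v(t))$, define the row vector
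\[
\gamma(t,s)=(\hat H')^TG(v(t))^{-1}\Xi(t)^{-1}.
\]
The four functions
\begin{equation}\label{eq:four}
s,\qquad\gamma,\qquad\Xi\hat H,\qquad\Xi\hat H'\gamma-I
\end{equation}
are bounded and have mean zero in $s$ for every $t$. Divide $[0,1]$ into $K$ equal intervals, regard \eqref{eq:four} as one vector, and apply balancing to its integrals over these intervals. We obtain a function $s(t)\in[-\pi,\pi]$, constant on each interval, along which all four functions have integrals $O(K^{-1/2})=O(\eta^2)$ over every $[0,t]$.

Let $\chi(t)=\min\{1,K^2\,\mathrm{dist}(t,K^{-1}\mathbb Z)\}$, which equals $1$ outside a set of measure $2/K$. Set
\[
\sigma(t)=\chi(t)\big(s(t)+\kappa\gamma(t,s(t))\alpha\big),\quad u_\alpha=u+\frac{\dot\sigma}Ne_1.
\]
The function $\sigma$ is bounded and Lipschitz, vanishes at $0$ and $1$, and satisfies $\int_0^t\sigma=O(\eta^2)$. Since $\dot\sigma=O(K^2+\kappa N)$, we have $u_\alpha-u=O(\kappa)$. So $u_\alpha$ takes values in $U$ for small $\kappa$. It is affine in $\alpha$.

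\emph{The endpoint.} Write the lifted $g$-solution as
\[
z_\alpha=\big(x+(\xi+\sigma e_1)/N,\ v+w\big).
\]
The term $\dot\sigma$ cancels from the equation for $\xi$. Gronwall's inequality gives $\xi=O(1)$ and $w=O(\eta)$, and then Taylor's formula gives
\begin{align*}
\dot\xi&=Df(x)(\xi+\sigma e_1)+\eta H(y)+O(1/N),\\
\dot w&=Df(x)w+\eta DH(y)(v+w)+O(1/N),
\end{align*}
where $y=Nx+\xi+\sigma e_1$. Integration by parts shows that the forcing term $\sigma Df(x)e_1$ contributes only $O(\eta^2)$ to $\xi$. Hence $\xi=O(\eta)$, and we may drop $\xi$ and $w$ from the terms containing $H$ at a cost of $O(\eta^2)$. Thus
\[
\begin{pmatrix}\xi(1)\\w(1)\end{pmatrix}
=\eta\int_0^1\Xi\,\hat H(Nx+\sigma e_1,v)\,dt+O(\eta^2).
\]
Where $\chi=1$, the integrand equals $\Xi\hat H+\kappa\Xi\hat H'\gamma\alpha+O(\kappa^2)$, evaluated at $s=s(t)$. By the choice of $s(t)$, the integral is $\kappa\alpha+O(\kappa^2)$. With $L=\eta\kappa\,\mathrm{diag}(I/N,I)$, the left side of \eqref{eq:cover} is therefore $O(\kappa)$.
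\epr

This applies to all smooth GES systems in the sense of \cite{DS}. If the unforced solutions satisfy $|x(t)|\le e^{-\beta t}|x(0)|$, then $x\cdot f(x)\le-\beta|x|^2$. Every ball about the origin of radius greater than $\max_{c\in U}|c|/\beta$ is then a trapping region, and all forced solutions enter it. So Theorem~\ref{thm:additive} says exactly which GES systems entrain to inputs in $U$ in a way that survives $C^1$ errors in the drift on such a ball.

\section{Generalizations and comments}

\subsection{Smooth perturbations of the drift, for a scalar input}

The perturbation in Theorem~\ref{thm:additive} is not small in $C^2$. For a generic drift and one input, a different perturbation is small in $C^\infty$. Fix $b\ne0$, write $\partial$ for the derivative in the direction $b$, and consider
\begin{equation}\label{eq:scalar}
\dot x=f(x)+ub,\qquad|u|\le1.
\end{equation}

\begin{thm}\label{thm:scalar}
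Among the smooth drifts for which $X$ is a trapping region of \eqref{eq:scalar}, there is a $C^\infty$-open and dense set on which the following are equivalent:
\begin{enumerate}
\item The system \eqref{eq:scalar} is contractive.
\item The system $\dot x=g(x)+ub$ entrains for all $g$ in a $C^\infty$ neighborhood of $f$.
\item It entrains for $g=\theta f-\eps\,\partial^2f$, for all $(\theta,\eps)$ near $(1,0)$.
\end{enumerate}
\end{thm}

We first describe the generic condition. Along a lifted solution $(x,v)$, the adjoint of the linearized lifted system is
\begin{equation}\label{eq:adj}
\dot q=-Df^Tq-(D^2f[v,\cdot])^Tp,\qquad\dot p=-Df^Tp.
\end{equation}
For a vector field $h$ put $\varphi_h=q\cdot h(x)+p\cdot Dh(x)v$. Lifting preserves the bracket $[f,h]=Dh\,f-Df\,h$, so
\begin{equation}\label{eq:bracket}
\dot\varphi_h=\varphi_{[f,h]}+u\,\varphi_{\partial h}.
\end{equation}
Call $f$ \emph{degenerate} if, on some time interval, there are a lifted solution with $x\in X$ and $v\ne0$, and a nonzero solution $(q,p)$ of \eqref{eq:adj}, such that
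\begin{equation}\label{eq:deg}
\varphi_b\equiv0,\qquad\varphi_{\partial^2f}\equiv0.
\end{equation}
By \eqref{eq:bracket}, we then also have $\varphi_{\partial f}\equiv0$. The next lemma uses the jet-counting method of Bonnard and Kupka \cite{BK}. Its first step is a familiar regularity argument for singular controls, cf.\ \cite{Su}.

\begin{lem}\label{lem:generic}
The nondegenerate drifts contain a $C^\infty$-open and dense set.
\end{lem}

\bpr
We will find a semialgebraic set of jets of some finite order, of codimension greater than $n$, which contains the jet of each degenerate $f$ at some point of $X$. Its closure is a finite union of manifolds of codimension greater than $n$. By Thom's transversality theorem \cite{Hi} and compactness, the drifts whose jets on $X$ avoid that closure form an open dense set. We will use that projections of semialgebraic sets are semialgebraic, that projection does not raise dimension, and that dimension can be counted fiber by fiber \cite{BCR}.

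If $n=1$, then $q=0$, and $\varphi_{\partial f}=\varphi_{\partial^2f}=0$ gives $f''(x)=f'''(x)=0$. This has codimension two. So let $n\ge2$, and take a solution of \eqref{eq:deg}.

\emph{Step 1: reduction to a smooth input.} Put $d=n^2+n$. The $1$-jets of $\partial^{2j}f$, for $1\le j\le d+n$, are independent coordinates on the space of jets. They fail to span $\R^d$ on a set $\mathcal S_1$ of codimension $n+1$, which we may assume that the solution avoids.

At each time, $h\mapsto\varphi_h$ is a nonzero functional of the $1$-jet of $h$. So there is $j$ with $\varphi_{\partial^jf}\equiv0$ and $\varphi_{\partial^{j+1}f}\not\equiv0$. Restrict to an interval where the latter does not vanish. There \eqref{eq:bracket} expresses $u$ as a smooth function of $(x,v,q,p)$, so the solution and its input are smooth.

Suppose that $f(x(t))\in\R b$ throughout this interval. Then $x$ moves on a line parallel to $b$. If it swept out a segment, all $\partial^jf$ would lie in $\R b$ there, and the jet would be in $\mathcal S_1$. Thus either $f(x)\notin\R b$ at some time, or $x$ is constant.

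\emph{Step 2: $f(x)\notin\R b$.} At such a time, $F=f(x)+ub$ and $b$ are independent. Consider the $2(4n+1)$ equations
\[
\varphi_{\partial f}^{(i+1)}=0,\quad\varphi_{\partial^2f}^{(i)}=0\qquad(0\le i\le4n).
\]
They are polynomial in the jet of $f$ and in the $7n+1$ parameters $v,q,p,u,\dot u,\dots,u^{(4n)}$. Fix these parameters. If $p\ne0$, the two equations with index $i$ have the leading terms
\[
p\cdot D^{i+3}f[F^{i+1},b,v],\qquad p\cdot D^{i+3}f[F^i,b,b,v],
\]
where powers denote repeated arguments. All their other terms involve only lower derivatives of $f$. If $p=0$, then $q\neq0$ and the leading terms are
\[
q\cdot D^{i+2}f[F^{i+1},b],\qquad q\cdot D^{i+2}f[F^i,b,b].
\]
In both cases the two terms are independent functionals of the highest derivative, since the symmetric algebra has no zero divisors. So, for fixed parameters, the equations have codimension $8n+2$ among jets with $f(x)\notin\R b$. Letting the parameters vary gives a set $\mathcal S_2$ of codimension at least $n+1$.

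\emph{Step 3: $x$ is constant.} The condition $f(x)\in\R b$ has codimension $n-1$, so we need two more conditions. Put
\[
A=Df(x),\quad Q=D^2f(x),\quad B=D(\partial^2f)(x).
\]
These are independent jet coordinates, and \eqref{eq:deg} reads
\begin{equation}\label{eq:eq}
q\cdot b\equiv0,\qquad q\cdot Q[b,b]+p\cdot Bv\equiv0.
\end{equation}
The pair $(q,p\otimes v)$ solves a linear equation with constant coefficients, so \eqref{eq:eq} amounts to finitely many polynomial equations. The triples $(A,Q,B)$ admitting a solution thus form a semialgebraic set. We must show that it has codimension at least two. Let $\mu_i$ be the eigenvalues of $A$, and call $A$ \emph{resonant} if $\mu_j-\mu_i=-\mu_k$ for some $i,j,k$. It is enough to prove the following three claims.

(a) \emph{The pairs $(A,Q)$ for which the first equation in \eqref{eq:eq} has a solution with $v\ne0$ and $(q,p)\ne0$ have codimension at least one.}

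For a dense set of $A$ there is no resonance, $b$ is a cyclic vector, and the differences $\mu_j-\mu_i$ with $i\ne j$ are distinct and nonzero. Expand in right and left eigenvectors:
\[
v=\sum_j v_je^{\mu_jt}r_j,\qquad p=\sum_i p_ie^{-\mu_it}l_i.
\]
Solving \eqref{eq:adj} gives, for some vector $q_0$,
\[
q\cdot b=q_0\cdot e^{-tA}b-\sum_{i,j}c_{ij}\,p_iv_j\,e^{(\mu_j-\mu_i)t},
\]
where $c_{ij}=l_i\cdot Q[r_j,(A+(\mu_j-\mu_i)I)^{-1}b]$. For a dense set of $Q$, all $c_{ij}$ are nonzero. Then $q\cdot b\equiv0$ forces $q_0=0$, $p_iv_j=0$ for $i\ne j$, and $\sum_ic_{ii}p_iv_i=0$. Since $v\ne0$, it follows that $p=0$ and then $q=0$. So the semialgebraic set in (a) has empty interior.

(b) \emph{Outside a set of pairs $(A,Q)$ of codimension at least two, either $b$ is cyclic for $A$, or else $A$ is nonresonant and $Q[b,b]$ is cyclic for $A$.}

Matrices with no cyclic vector have codimension three. For the others, noncyclicity of $b$ is a proper algebraic condition on $A$, and noncyclicity of $Q[b,b]$ is a further one on $Q$. Resonance is also a further condition, because on each line $\{A+sI\}$ it holds for only finitely many $s$, while cyclicity does not depend on $s$.

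(c) \emph{For each $(A,Q)$ satisfying the alternative in (b), the matrices $B$ admitting a solution have codimension at least one.}

First, $p(0)$ and $v(0)$ leave at most one candidate for $q$, independently of $B$. If $b$ is cyclic, this follows from $q\cdot b\equiv0$. Otherwise, write $q$ as the unique solution of \eqref{eq:adj} with exponents among the $\mu_j-\mu_i$, plus a homogeneous solution, with exponents among the $-\mu_k$. By nonresonance and \eqref{eq:eq}, the homogeneous part is always orthogonal to the cyclic vector $Q[b,b]$, so it is zero. In both cases $p=0$ would force $q=0$. We may therefore normalize $|p(0)|=|v(0)|=1$.

Let $k$ and $l$ be the dimensions of the cyclic subspaces generated by $p(0)$ under $A^T$ and by $v(0)$ under $A$. Since $A$ has a cyclic vector, $A$ and $A^T$ have finitely many invariant subspaces. So the normalized pairs with given $k,l$ form a set of dimension at most $k+l-2$. The components of $p(t)$ and of $v(t)$ span spaces of analytic functions of dimensions $k$ and $l$. Choosing bases with distinct orders of vanishing at $t=0$, we see that their products span a space of dimension at least $k+l-1$. Hence each pair confines $B$, through the second equation in \eqref{eq:eq}, to an affine subspace of codimension at least $k+l-1$. This proves (c).

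Step 3 thus gives a set $\mathcal S_3$ of codimension at least $n+1$, and $\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$ is the required set.
\epr

\noindent\emph{Proof of Theorem~\ref{thm:scalar}.}
Lemma~\ref{lem:metric} shows that 1) implies 2), and 2) clearly implies 3). Now let $f$ be nondegenerate with $\Lambda\ge0$. As in Theorem~\ref{thm:additive}, pass to the drift $\theta f$ with $|u|\le\theta$, and rename it $f$. This time rescaling preserves nondegeneracy. By Lemmas~\ref{lem:unstable} and~\ref{lem:closing}, it is enough to show that the drift
\[
g=f-\eps\,\partial^2f,
\]
with $|u|\le1$, covers this system for all small $\eps>0$. The idea is that a dither adds a nonnegative multiple of $\partial^2f$ to the drift, as in Kelley's second variation \cite{Ke}. Subtracting such a multiple in advance makes both signs available.

Given an arc $z$ with input $u$, form the $2n\times2$ matrix $\Gamma$ and its Gramian:
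\[
\Gamma(t)=\Psi(t)\big[\hat b,\ \partial^2\hat f(z(t))\big],\qquad G=\int_0^1\Gamma\Gamma^Tdt.
\]
Nondegeneracy implies that $G$ is positive definite. The arcs form a compact set in the uniform norm, because the input enters linearly and ranges over a compact interval. Since $G$ depends continuously on the arc, $G^{-1}$ is uniformly bounded. So the functions $(\gamma_1,\gamma_2)^T=\Gamma^TG^{-1}\alpha$ are uniformly bounded and uniformly Lipschitz in $t$.

Write $\eps=\kappa^{20}$ and $K=\lceil\kappa^{-8}\rceil$, and set
\begin{align*}
\sigma(t)&=\pm\sqrt\eps\,(2+\kappa\gamma_2(t))\sin(2\pi Kt),\\
u_\alpha&=u+\eps\kappa\gamma_1+\dot\sigma,
\end{align*}
with one sign to be chosen on each of the $K$ periods. Then $u_\alpha-u=O(\kappa^2)$, so $|u_\alpha|\le1$ for small $\kappa$. The curve $\zeta=z_\alpha-\sigma\hat b$ has the same endpoints as $z_\alpha$, and it satisfies $\dot\zeta=\hat f(\zeta)+u\hat b+R$ with
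\begin{multline*}
R=\sigma\,\partial\hat f(\zeta)+(\tfrac12\sigma^2-\eps)\,\partial^2\hat f(\zeta)\\
+\eps\kappa\gamma_1\hat b+O(\kappa^{30}).
\end{multline*}

Over one period, the integral of $\sigma$ times a bounded Lipschitz function is $O(\sqrt\eps K^{-2})$. Since $\zeta$ is uniformly Lipschitz, \eqref{eq:voc} applies with $\Delta=O(\kappa^{18})$. Replacing $\zeta$ by $z$ in $R$ then costs $O(\kappa^{28})$. The integrals of $\sigma\Psi\partial\hat f(z)$ over the periods are affine in $\alpha$. By balancing their coefficients we can choose the signs, independently of $\alpha$, so that their sum is $O(\sqrt\eps K^{-3/2})=O(\kappa^{22})$. Finally, replacing $\sin^2$ by its mean costs $O(\eps/K)$ in the integral, and turns $\frac12\sigma^2-\eps$ into $\eps\kappa\gamma_2+O(\kappa^{22})$. Altogether,
\begin{align*}
z_\alpha(1)-z(1)&=\eps\kappa\int_0^1\Gamma\Gamma^TG^{-1}\alpha\,dt+O(\kappa^{22})\\
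&=\kappa^{21}\big(\alpha+O(\kappa)\big).
\end{align*}
This is \eqref{eq:cover} with $L=\kappa^{21}I$. Lemma~\ref{lem:generic} completes the proof.
\hspace*{\fill}\rule{1ex}{1.4ex}

\subsection{Periodic inputs generically determine the contraction rate}

The proofs also give a generic nonlinear analogue of the Berger--Wang formula.

\begin{cor}
Give the $C^\infty$ topology either to $\F$ or to the set of systems \eqref{eq:scalar} with trapping region $X$. On an open dense subset, each system is either contractive, or has a neighborhood in which every system has an unstable periodic response to some smooth periodic input. On a residual subset, $\Lambda=\Lp$.
\end{cor}

\bpr
Let $\lambda'<\lambda$, or let $\lambda'=\lambda=0$. The set
\[
\{\Lambda<\lambda\}\ \cup\ \mathrm{int}\{\Lp>\lambda'\}
\]
is open by Lemma~\ref{lem:metric}. In $\F$ it is dense by Theorem~\ref{thm:general}. For \eqref{eq:scalar} it is dense because the proof of Theorem~\ref{thm:scalar} gives, near each nondegenerate $f$, open sets on which $\Lp>\theta\Lambda(f)$, with $\theta$ as close to $1$ as we wish. (The construction of the covering system did not use the sign of $\Lambda$.) The case $\lambda'=\lambda=0$ is the first claim. The second follows by intersecting over rational $\lambda'<\lambda$.
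\epr

\section{Conclusion and future directions}

For smooth systems on a compact trapping region with inputs in a compact convex set, contraction of one Finsler metric under all constant inputs is the only mechanism for robust entrainment. Any other sufficient condition that is stable under small changes of the model must imply it. We have not determined whether Theorem~\ref{thm:additive} holds for every drift when $C^1$ is replaced by $C^r$ with $r\ge2$. Theorem~\ref{thm:scalar} settles this only for one input and an open dense set of drifts. It would also be useful to have effective bounds on the period of an input that reveals a failure of contraction.

\begin{thebibliography}{99}

\bibitem{LS} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem{RBS} G. Russo, M. di Bernardo, and E. D. Sontag. Global entrainment of transcriptional systems to periodic inputs. \emph{PLoS Comput. Biol.}, 6:e1000739, 2010.

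\bibitem{MST} M. Margaliot, E. D. Sontag, and T. Tuller. Contraction after small transients. \emph{Automatica}, 67:178--184, 2016.

\bibitem{KK} I. Karafyllis and M. Krstic. On the existence of almost periodic solutions with applications to global entrainment. arXiv:2607.10838, 2026.

\bibitem{So} E. D. Sontag. An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs. arXiv:0906.2166, 2009.

\bibitem{DS} A. Duvall and E. D. Sontag. Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241, 2023.

\bibitem{AJP} V. Andrieu, B. Jayawardhana, and L. Praly. On transverse exponential stability and its use in incremental stability, observer and synchronization. In \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem{BW} M. A. Berger and Y. Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.

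\bibitem{Dai} X. Dai. Robust periodic stability implies uniform exponential stability of Markovian jump linear systems and random linear ordinary differential equations. arXiv:1307.4209, 2013.

\bibitem{CK} F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{DK} A. Da Silva and C. Kawan. Invariance entropy of hyperbolic control sets. arXiv:1408.2416, 2014.

\bibitem{Ma} R. Ma\~n\'e. A proof of the $C^1$ stability conjecture. \emph{Publ. Math. IH\'ES}, 66:161--210, 1987.

\bibitem{ZS} G. Zames and N. A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control}, 21:660--667, 1976.

\bibitem{FS} F. Forni and R. Sepulchre. A differential Lyapunov framework for contraction analysis. \emph{IEEE Trans. Automat. Control}, 59:614--628, 2014.

\bibitem{RS} G.-C. Rota and G. Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 22:379--381, 1960.

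\bibitem{Sh} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{DM} W. P. Dayawansa and C. F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. \emph{IEEE Trans. Automat. Control}, 44:751--760, 1999.

\bibitem{BK} B. Bonnard and I. Kupka. Generic properties of singular trajectories. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 14:167--186, 1997.

\bibitem{Su} H. J. Sussmann. A weak regularity theorem for real analytic optimal control problems. \emph{Rev. Mat. Iberoamericana}, 2:307--317, 1986.

\bibitem{Hi} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Ke} H. J. Kelley. A second variation test for singular extremals. \emph{AIAA J.}, 2:1380--1382, 1964.

\end{thebibliography}

\end{document}
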